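# Simplicity and Likelihood without Solvability: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler derive the ranking of theories by log-likelihood plus a complexity constant from three axioms and two richness conditions, diversity and solvability. We ask how much of their conclusion survives without solvability. The error of an additive criterion is measured in observations, where the unit for a pair of theories is the largest effect that one observation can have on their comparison. We show that the other four assumptions guarantee an error of at most 45 observations, whatever the number of theories, and that 45 cannot be replaced by a number below 2/3. If diversity is required of triples of theories rather than quadruples, and log-likelihoods are assumed to exist, the worst error for at most $n$ theories is of order $\log n$. The lower bound holds with three types of observations, even if any two theories can be tied. With countably many theories, the error under this weaker diversity condition can be infinite.

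## 1 Introduction

A reasoner who chooses between two theories will often demand that the more complex one fit the data better by some margin. The Akaike Information Criterion (Akaike, 1974) and related criteria make a stronger claim. They give each theory a single cost, so that the margin demanded in any comparison is a difference of two costs. This is what allows one to speak of the complexity of a theory without naming its rival.

Gilboa and Schmeidler (2010; henceforth GS) gave this claim an axiomatic foundation. Their reasoner ranks a set $\mathbb A$ of theories given each database $I$, where $I(x)$ is the number of observations of type $x$. Under five assumptions, the rankings are represented by

$$w(a)+\sum_x I(x)v(a,x). \tag{1}$$

The sum is read as a log-likelihood, and $-w(a)$ as the complexity of $a$.

Three of the assumptions are consistency axioms. The other two require the databases to be rich. *Diversity* says that further data can put any four theories in any order. *Solvability* says that further data can make any three theories exactly tied. Since observations come in whole numbers, solvability asks that certain pairs of linear equations have integer solutions, and an arbitrarily small change in $w$ can destroy it.

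GS invite weakenings of both conditions. They also show by example that solvability cannot simply be deleted. In that example, however, (1) fails only at the empty database, where a tie is broken. The example does not tell us whether a reasoner who obeys the remaining assumptions can be far from every criterion of the form (1).

We answer this question in a unit that the model itself supplies. Let $d(a,b)$ be the most that a single observation can change the difference between the scores of $a$ and $b$. A criterion is *accurate to within $r$ observations* if the reasoner agrees with it whenever one score exceeds the other by at least $r\,d(a,b)$. The unit depends on the pair, so theories that make nearly the same predictions must be assigned their relative complexity with correspondingly high precision.

Our first result is that, without solvability, some additive criterion is accurate to within 45 observations. The bound does not depend on the number of theories, the number of types of observations, or the size of the database.

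Our second result shows that this is close to the limit of what can be proved. The error cannot be guaranteed to be below $2/3$. More importantly, the uniform bound is lost as soon as "four" is replaced by "three" in the diversity condition. We construct rankings of $n$ theories that obey the three axioms and have well-defined log-likelihoods, in which any three theories can be put in any order and any two can be tied. Nevertheless, every additive criterion errs by an amount of order at least $\log n$. We also show that this order is the worst possible.

The two results are instances of one law. If at most $\kappa$ rows of the matrix $v$ lie in a plane, the worst error is of order $\log\kappa$. Diversity for quadruples forces $\kappa=3$.

The closest earlier work, apart from GS, concerns the case $w=0$. Gilboa and Schmeidler (2003) derive the matrix $v$ in that case, and we use their theorem. O'Callaghan (2021) replaces their diversity condition by a weaker one together with an axiom of prudence. In these papers, quadruples of theories serve to put the pairwise log-likelihood ratios on a common scale. We find that quadruples have a second role: even when the common scale is given, they keep the pairwise margins close to differences of complexities. We know of no earlier bounds, upper or lower, on the error studied here.

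Section 2 states the model and the results, and Section 3 discusses them. The appendix contains the proofs and the examples.

## 2 Model and Results

Let $\mathbb X$ be a set of types of observations and $\mathbb A$ a set of at least three theories. Either may be infinite. The set $\mathbb D$ of *databases* consists of the finitely supported functions $I:\mathbb X\to\mathbb Z_+$, added and compared pointwise. For each $I\in\mathbb D$ there is a relation $\succsim_I$ on $\mathbb A$, with strict part $\succ_I$ and symmetric part $\sim_I$.

The first three conditions are the axioms of GS. (Our numbering of their axioms and examples follows the September 2007 version of their paper.)

**A1 Order:** Each $\succsim_I$ is a weak order.

**A2 Re-Grouping:** If $I+J=K+L$, the four relations $a\succsim_I b$, $a\succsim_J b$, $b\succsim_K a$, $b\succ_L a$ do not all hold.

**A3 Archimedean Axiom:** If $b\succ_J a$ and $a\succsim_{J+I}b$, then each $K\in\mathbb D$ satisfies $a\succ_{K+lI}b$ for some natural number $l$.

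We give the two richness conditions a parameter.

**A4($k$) Diversity:** Given $J\in\mathbb D$ and a list of at most $k$ distinct theories, some $I\ge J$ ranks them strictly in the order listed.

**A5($k$) Solvability:** Given $J\in\mathbb D$ and at most $k$ theories, some $I\ge J$ makes them all equally plausible.

GS prove that A1–A3, A4(4) and A5(3) imply (1).

For a matrix $v:\mathbb A\times\mathbb X\to\mathbb R$, write

$$v_{ab}(x)=v(a,x)-v(b,x),\qquad v_{ab}(I)=\sum_xI(x)v_{ab}(x),\qquad d(a,b)=\sup_x|v_{ab}(x)|.$$

A *criterion* is a pair $(v,w)$ with $w:\mathbb A\to\mathbb R$. For $r>0$, it is *accurate to within $r$ observations* if, for all distinct $a,b$ and all $I\in\mathbb D$,

$$w(a)-w(b)+v_{ab}(I)\ \ge\ r\,d(a,b)\quad\Longrightarrow\quad a\succ_I b. \tag{2}$$

Condition (2) says nothing about pairs with $d(a,b)=\infty$. We return to these in Section 3.2.

The likelihood part of a criterion can be described without reference to $w$. Write $a\succsim_I^*b$ if adding $I$ never destroys a strict preference for $a$ over $b$:

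$$a\succ_Jb\ \Longrightarrow\ a\succ_{J+I}b\qquad\text{for all }J\in\mathbb D.$$

Call $v$ a *likelihood matrix* if $a\succsim^*_Ib$ is equivalent to $v_{ab}(I)\ge0$, for all $a,b,I$. Under A1–A3 and A4(3), such a matrix is unique up to a positive factor and the addition of constants to columns (Lemma 2). Let $\kappa\ge3$ be the supremum of the number of theories whose rows $v(a,\cdot)$ lie in one two-dimensional affine subspace of $\mathbb R^{\mathbb X}$.

**Theorem 1** *Assume A1–A3.*

*(i) If A4(4) holds, there are a likelihood matrix $v$ and a vector $w$ such that $(v,w)$ is accurate to within $45$ observations.*

*(ii) If A4(3) holds and $v$ is a likelihood matrix with $\kappa<\infty$, there is a vector $w$ such that $(v,w)$ is accurate to within $45+4\ln(\kappa-2)$ observations.*

The lower bounds apply to all criteria, whether or not their matrix is a likelihood matrix.

**Theorem 2** *There are families of rankings that satisfy A1–A3, have a likelihood matrix, and have the following further properties.*

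*(i) For each integer $N\ge29$, there is a family with $|\mathbb X|=3$ and $|\mathbb A|=\kappa=10^N+1$, satisfying A4(3) and A5(2), for which no criterion is accurate to within $(N-28)/150$ observations.*

*(ii) There is a family with $|\mathbb X|=3$ and $\mathbb A$ countable, satisfying A4(3), for which no criterion is accurate to within any finite number of observations.*

*(iii) For each $r\in(0,2/3)$, there is a family with $|\mathbb X|=4$ and $|\mathbb A|=3$, satisfying A4(4) and A5(2), for which no criterion is accurate to within $r$ observations.*

Define the *error* of a family that has a likelihood matrix $v$ as the infimum of the numbers $r$ for which (2) holds with some $w$. Consider the families that satisfy A1–A3 and A4(3) and have a likelihood matrix. The two theorems show that, for $n\ge3$, the worst error among those with $\kappa\le n$ is $\Theta(\log n)$. The same is true of those with $|\mathbb A|\le n$.

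## 3 Discussion

### 3.1 The Richness Conditions

The table gives the worst error for at most $n$ theories under A1–A3.

| | A5(3) | A5(2), or no solvability |
|---|---|---|
| A4(4) | $0$ (GS) | between $2/3$ and $45$ |
| A4(3) and a likelihood matrix | $0$ | $\Theta(\log n)$ |

The lower left entry follows from the last step of GS's argument, as we note after Lemma 4. Thus, given the likelihoods, either richness condition can be weakened by one theory at a bounded cost. Weakening both has an unbounded cost.

The constants in the theorems are not optimized, and the best constant under A4(4) remains open. Theorem 2(i) determines a rate of growth. It does not produce large errors with a moderate number of theories.

### 3.2 The Unit of Measurement

The number $d(a,b)$ refers to the observation that best discriminates between $a$ and $b$. Such an observation may be rare, and if $\mathbb X$ is infinite, $d(a,b)$ may be infinite.

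The proof of Theorem 1 allows a smaller unit. Let $Y\subset\mathbb X$ be any set on which every three rows of $v$ remain affinely independent. Then part (ii) holds with $d$ and $\kappa$ computed from the columns in $Y$, while (2) still applies to all databases. One only has to choose the two observations in Lemma 5(i) from $Y$, and to restrict the functions in Lemma 6 to $Y$. In particular, under A4(4) and with $\mathbb A$ finite, there is a finite $Y$ for which the constant 45 is valid.

### 3.3 Calibrating Complexity

GS suggest that subjective complexity can be elicited from rankings. If $a$ and $b$ are tied given $I$, the natural estimate of $w(a)-w(b)$ is $-v_{ab}(I)$. Without A5(3), estimates for different pairs need not add up, even if the reasoner never violates an axiom.

Theorem 1(i) says that a single $w$ matches every such estimate to within $45\,d(a,b)$. Under A4(3), the estimates around a triangle still add up to within the total length of its sides (Lemma 5). But the discrepancy around a long cycle can exceed the length of the cycle by a factor of order $\log n$. Approximate consistency on triples is therefore not enough for calibration with a uniformly bounded error.

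### 3.4 Related Methods

It is known in analysis that a function of pairs which is almost additive on triples is close to a difference, with a logarithmic loss. The function $t\log|t|$ shows that the loss is real; see Ribe (1979) and, in a form close to ours, the sewing lemma of Broux and Zambotti (2021). This makes an upper bound of order $\log n$ natural.

These results give neither of our main conclusions. The constant bound needs an arithmetic argument, which starts from a theorem of Hurkens (1990) on convex sets without lattice points. The lower bound needs exact transitivity at every database, a much stronger requirement than approximate additivity. Our construction borrows one classical idea: an integral $\int f\,du$ of two rough functions can collect an equal contribution from each of many scales, as at the critical exponent in Young (1936).

Two further tools are standard. We insert points in random order, as in the analysis of random search trees (Seidel and Aragon, 1996), and we obtain a potential from inequalities on cycles, as in Rockafellar (1966).

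## 4 Appendix: Proofs and Related Analysis

### 4.1 Two known results

The first result is from Gilboa and Schmeidler (2003), and is Theorem 2 in GS. It concerns a family $\{\succsim^*_I\}_{I\in\mathbb D}$ with the following properties.

- **A1\*:** Each $\succsim_I^*$ is a weak order.
- **A2\*:** If $a\succsim^*_Ib$ and $a\succsim^*_Jb$, then $a\succsim^*_{I+J}b$, strictly if $a\succ^*_Ib$.
- **A3\*:** If $a\succ_I^*b$, then each $J$ satisfies $a\succ^*_{J+lI}b$ for some $l$.
- **A4\*:** Every list of at most four distinct theories is ranked strictly, in the order listed, by some $\succsim^*_I$.

**Theorem 3** (Gilboa and Schmeidler) *Under A1\*–A4\*, there is a matrix $v$ such that $a\succsim_I^*b$ iff $v_{ab}(I)\ge0$. No row of $v$ is weakly dominated by an affine combination of three or fewer other rows.*

For the second result, let $\omega=1+2/\sqrt3$.

**Theorem 4** (Hurkens, 1990) *Let $\Gamma$ be a lattice in a plane, and let $T$ be a nonempty bounded open convex set disjoint from $\Gamma$. There is a nonzero linear functional, integer-valued on $\Gamma$, that maps $T$ onto an interval of length at most $\omega$.*

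### 4.2 Proof of Theorem 1

We first obtain $v$, and then a threshold $\alpha_{ab}$ for each pair of theories. If the thresholds of three theories do not add up to zero, there is a triangle of likelihood ratios on which the ranking would be cyclic. No database can fall in this triangle, and this forces an integer relation among the three rows of $v$. We show that few triples can satisfy such a relation with small coefficients, unless many rows are coplanar. Finally, we cut each cycle of theories into triangles at random, so that the exceptional triples contribute little.

A1–A3 and A4(3) are assumed throughout this sub-section.

#### 4.2.1 Step 1: The matrix $v$

This step follows the first step of GS. Our auxiliary relation treats ties differently from theirs, so we verify its properties.

Write $a\succ^*_Ib$ if $b\succsim_I^*a$ fails. This means that $b\succ_Ja$ and $a\succsim_{J+I}b$ for some $J$, which is the hypothesis of A3.

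**Lemma 1:** The relations $\succsim_I^*$ satisfy A1\*–A3\*. If $a\succ_I^*b$, then for every $K$,

$$a\succ_{K+lI}b\quad\text{for all sufficiently large }l. \tag{3}$$

Under A4(4), there is a likelihood matrix, and it has $\kappa=3$.

**Proof:** Suppose that both $a\succ^*_Ib$ and $b\succ_I^*a$. Then there are $J,K$ with $b\succ_Ja$, $a\succsim_{J+I}b$, $a\succ_Kb$ and $b\succsim_{K+I}a$. As $(J+I)+K=(K+I)+J$, this violates A2. Hence $\succsim_I^*$ is complete, and $\succ_I^*$ is its strict part.

If $a\succ_I^*b$, then A3 gives one $l$ with $a\succ_{K+lI}b$. Since $a\succsim_I^*b$, all larger $l$ work too. This proves (3).

For transitivity, let $a\succsim^*_Ib\succsim_I^*c$ with $a,b,c$ distinct. Choose $J$ with $a\succ_Jb\succ_Jc$. This ranking persists at every $J+lI$, so (3) rules out $c\succ^*_Ia$.

The weak part of A2\* is immediate. Now let $a\succ_I^*b$, and choose $K$ with $b\succ_Ka$. If $a\succsim_J^*b$, then (3) gives $a\succ_{K+lI+lJ}b$ for large $l$. Thus adding $I+J$ does not always preserve a strict preference for $b$, and $a\succ^*_{I+J}b$. For arbitrary $J$, (3) gives $a\succ_{K+J+lI}b$ for large $l$, so $a\succ^*_{J+lI}b$. This proves A2\* and A3\*.

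Under A4(4), take a list of at most four theories. Choose $J$ ranking it strictly in reverse, and $J+I$ ranking it strictly as listed. Then $\succ_I^*$ ranks it as listed, so A4\* holds. Theorem 3 gives a likelihood matrix. Among four coplanar rows, one would be an affine combination of the others, so $\kappa=3$. $\square$

Part (i) of Theorem 1 therefore follows from part (ii). From now on, fix a likelihood matrix $v$. For distinct $a,b,c$, put

$$y(I)=\big(v_{ab}(I),v_{bc}(I),v_{ca}(I)\big)\in H=\{y\in\mathbb R^3: y_1+y_2+y_3=0\},$$

and write $y(x)$ for the value at a single observation $x$.

**Lemma 2:** The convex cone generated by the vectors $y(x)$ is $H$. In particular, any three rows are affinely independent and $d(a,b)>0$. If $v'$ is another likelihood matrix, there is $\lambda>0$ with $v'_{ab}=\lambda v_{ab}$ for all $a,b$.

**Proof:** By A4(3) and the argument just used for A4\*, each strict ordering of $a,b,c$ is realized by some $\succ_I^*$. So the cone meets all six open sectors into which the lines $y_i=0$ divide $H$. Every open half-plane bounded by a line through $0$ contains one of these sectors. The cone therefore lies in no closed half-plane, and equals $H$.

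The functions $v_{ab}$ and $v'_{ab}$ have the same sign at every database, and they take both signs. Databases supported on one positive and one negative coordinate determine the ratio of these two coordinates. Hence $v'_{ab}=\lambda_{ab}v_{ab}$ with $\lambda_{ab}=\lambda_{ba}>0$. Since $v_{ab}$ and $v_{bc}$ are linearly independent, the identity $v'_{ac}=v'_{ab}+v'_{bc}$ gives $\lambda_{ab}=\lambda_{bc}=\lambda_{ac}$. All the factors are therefore equal. $\square$

**Lemma 3:** The closure $\Gamma$ of $\{y(I):I\in\mathbb D\}$ is a subgroup of $H$.

**Proof:** The set $\Gamma$ is closed under addition, so it suffices to show that $-y(x)\in\Gamma$ for each $x$. By Lemma 2, $-y(x)=\sum_i\lambda_iy(x_i)$, a finite sum with $\lambda_i\ge0$. For each $\varepsilon\in(0,1)$, Dirichlet's approximation theorem gives integers $q\ge1$ and $p_i\ge0$ with $|p_i-q\lambda_i|<\varepsilon$. Then

$$(q-1)y(x)+\sum_ip_iy(x_i)=-y(x)+\sum_i(p_i-q\lambda_i)y(x_i).$$

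The left side is in $\Gamma$, and the right side tends to $-y(x)$ as $\varepsilon\to0$. $\square$

#### 4.2.2 Step 2: Pairs of theories

**Lemma 4:** There are numbers $\alpha_{ab}=-\alpha_{ba}$ such that $v_{ab}(I)+\alpha_{ab}>0$ implies $a\succ_Ib$.

**Proof:** We first show that

$$a\succsim_Jb\ \text{ and }\ v_{ab}(I)>0\quad\Longrightarrow\quad a\succ_{J+I}b. \tag{4}$$

By (3), there is a least $l\ge1$ with $a\succ_{J+lI}b$. If $l\ge2$, then $b$ is at least as plausible as $a$ given both $J+I$ and $J+(l-1)I$. These two databases have the same sum as $J$ and $J+lI$, which violates A2. So $l=1$.

Next suppose that $a\succsim_Ib$, $b\succsim_Ja$ and $v_{ab}(J)>v_{ab}(I)$. By Lemma 3, there is a database $M\ge I+J$ with

$$|v_{ab}(M)|<v_{ab}(J)-v_{ab}(I).$$

Applying (4) to the increment $J+M-I$ gives $a\succ_{J+M}b$. Applying it to the increment $I+M-J$, with the theories exchanged, gives $b\succ_{I+M}a$. But $I+(J+M)=J+(I+M)$, so A2 is violated. Therefore

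$$\sup\{v_{ab}(J):b\succsim_Ja\}\le\inf\{v_{ab}(I):a\succsim_Ib\}.$$

Both sets are nonempty by A4(3). For each unordered pair, choose $-\alpha_{ab}=\alpha_{ba}$ between these two numbers, and set $\alpha_{aa}=0$. $\square$

Define the *defect* of a triple by

$$\delta(a,b,c)=\alpha_{ab}+\alpha_{bc}+\alpha_{ca}.$$

A tie $a\sim_Ib$ forces $\alpha_{ab}=-v_{ab}(I)$. Under A5(3), then, all defects vanish. In that case $w(a)=\alpha_{ao}$, for a fixed theory $o$, satisfies (2) for every $r>0$. This is the lower left entry of the table in Section 3.1.

#### 4.2.3 Step 3: Triples of theories

**Lemma 5:** Let $a,b,c$ be distinct, with defect $\delta\ne0$.

(i) $|\delta|\le d(a,b)+d(b,c)+d(c,a)$.

(ii) There are numbers $\xi_a,\xi_b,\xi_c$, not all zero, with sum zero and absolute values at most $\omega/|\delta|$, such that

$$\xi_av(a,x)+\xi_bv(b,x)+\xi_cv(c,x)\in\mathbb Z\quad\text{for all }x\in\mathbb X.$$

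**Proof:** Exchanging two theories if necessary, assume $\delta>0$. Let $\alpha=(\alpha_{ab},\alpha_{bc},\alpha_{ca})$ and

$$T=\{y\in H:y_i+\alpha_i>0\text{ for }i=1,2,3\}.$$

This is an open triangle. Its vertices are obtained by adding $\delta$ to one coordinate of $-\alpha$. If $y(I)\in T$, then $a\succ_Ib\succ_Ic\succ_Ia$, contrary to A1. Since $T$ is open, it is disjoint from $\Gamma$.

(i) Let $d_1,d_2,d_3$ be the three distances, and suppose that their sum $P$ is less than $\delta$. Define $y^*\in H$ by

$$y_i^*=-\alpha_i+d_i+(\delta-P)/3.$$

Choose $x,x'$ such that $y(x),y(x')$ form a basis of $H$. Round the coordinates of $y^*$ in this basis to the nearest integers. The result is a point $y\in\Gamma$ with $|y_i-y_i^*|\le d_i$ for each $i$. This point lies in $T$, a contradiction.

(ii) The closed subgroup $\Gamma$ spans $H$ and differs from $H$. It is therefore either a lattice or a set $\ell^{-1}(\mathbb Z)$, with $\ell$ a nonzero linear functional. In the second case $\ell(T)$ contains no integer, so it has length at most $1$. In the first case Theorem 4 applies. In both cases there is a functional $\ell(y)=\sum_i\eta_iy_i$, nonzero on $H$ and integer-valued on $\Gamma$, such that $\ell(T)$ has length at most $\omega$.

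This length equals $\delta(\max_i\eta_i-\min_i\eta_i)$. Take

$$\xi_a=\eta_1-\eta_3,\qquad\xi_b=\eta_2-\eta_1,\qquad\xi_c=\eta_3-\eta_2.$$

The expression in (ii) is then $\ell(y(x))$. $\square$

Call a vector $\xi$ as in Lemma 5(ii) a *certificate* of the triple. Put $e(a,b;c)=|\delta(a,b,c)|$ if the defect is nonzero and some certificate has $\xi_c\neq0$. Otherwise put $e(a,b;c)=0$. A certificate has at least two nonzero entries, so

$$|\delta(a,b,c)|\le e(a,b;c)+e(c,b;a). \tag{5}$$

The next lemma is the only one that uses the bound on coplanar rows.

**Lemma 6:** Let $a,b,c_1,\dots,c_m$ be distinct, and suppose that

$$d(a,b)+d(b,c_1)+d(c_1,c_2)+\dots+d(c_{m-1},c_m)\le D<\infty.$$

Then

$$\sum_{j=1}^m e(a,b;c_j)\le12\,(\kappa-2)^{1/3}\,D\,m^{2/3}.$$

**Proof:** By Lemma 5(i) and the triangle inequality, each term is at most $2D$. Fix $\tau\in(0,2D]$, put $\rho=\omega/\tau$, and consider the indices $j$ with $e(a,b;c_j)\ge\tau$.

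For each such index, choose a certificate whose coefficient $\gamma_j$ on $c_j$ is positive, changing its sign if needed. Let $\beta_j$ be its coefficient on $a$. Then

$$z_j=\beta_jv_{ab}+\gamma_jv_{c_jb}$$

is an integer-valued function on $\mathbb X$. Let $p_j$ be the length of the path $b,c_1,\dots,c_j$. We have

$$(p_j,\gamma_j,\beta_j)\in[0,D]\times[0,\rho]\times[-\rho,\rho].$$

Put $q=\lfloor2\rho D\rfloor+1$, and divide this box into $2q^3$ small boxes with sides $D/q$, $\rho/q$ and $\rho/q$. If $j$ and $k$ fall in the same small box, then

$$z_j-z_k=\gamma_jv_{c_jc_k}+(\gamma_j-\gamma_k)v_{c_kb}+(\beta_j-\beta_k)v_{ab}$$

has supremum norm at most

$$\rho\,\frac Dq+\frac\rho q\big(d(c_k,b)+d(a,b)\big)\le\frac{2\rho D}q<1.$$

Being integer-valued, it vanishes. So all the indices in one small box share a function $z$. As $\gamma_j\ne0$, their rows lie in

$$v(b,\cdot)+\operatorname{span}\{v_{ab},z\},$$

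and so do the rows of $a$ and $b$. Each small box thus contains at most $\kappa-2$ indices.

Since $\tau\le2D$, we have $q\le(2\omega+2)D/\tau$. Also $2(2\omega+2)^3<512$. Hence at most $(\kappa-2)(8D/\tau)^3$ terms are at least $\tau$. The $j$-th largest term is therefore at most $8D(\kappa-2)^{1/3}j^{-1/3}$. The lemma follows from $\sum_{j\le m}j^{-1/3}\le\frac32m^{2/3}$. $\square$

#### 4.2.4 Step 4: All theories

Let $C=44.6+4\ln(\kappa-2)$.

**Lemma 7:** Let $a_0,\dots,a_{n-1}$ be distinct theories, with $n\ge2$ and indices read modulo $n$. Put

$$S=\sum_i\alpha_{a_ia_{i+1}},\qquad L=\sum_id(a_i,a_{i+1}).$$

If $L<\infty$, then $S\le CL$.

**Proof:** For $n=2$ we have $S=0$. For $n\ge3$, build the cycle by inserting its vertices in uniformly random order, always keeping their cyclic order. After two insertions, the sum of $\alpha$ around the cycle is zero. Each later insertion of a vertex $b$ between neighbors $a$ and $c$ adds $\delta(a,b,c)$ to the sum.

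Let $1\le p<h\le n-1$. The vertex $a_{i+p}$ is inserted between $a_i$ and $a_{i+h}$ exactly when, among $a_i,\dots,a_{i+h}$, the two endpoints come first and $a_{i+p}$ comes third. Taking expectations,

$$S=\sum_i\ \sum_{1\le p<h\le n-1}\frac{2\,\delta(a_i,a_{i+p},a_{i+h})}{(h-1)h(h+1)}.$$

For $m\ge2$, let $R(m)$ be the sum of $|\delta(a_i,a_{i+p},a_{i+h})|$ over all $i$ and all $1\le p<h\le\min(m,n-1)$. Since

$$\frac2{(h-1)h(h+1)}=\sum_{m\ge h}\frac6{(m-1)m(m+1)(m+2)},$$

we obtain

$$S\le\sum_{m\ge2}\frac{6R(m)}{(m-1)m(m+1)(m+2)}. \tag{6}$$

We bound $R(m)$ in two ways. Both use the fact that the lengths of the $n$ arcs with $h$ steps add up to $hL$.

First, by Lemma 5(i), each defect is at most twice the length of the arc from $a_i$ to $a_{i+h}$ in absolute value. So

$$R(m)\le\sum_{h=2}^m2h(h-1)L=\tfrac23(m-1)m(m+1)L.$$

The $m$-th term of (6) is thus at most $4L/(m+2)$.

Second, let $m\le n-1$. For fixed $i$ and $p$, apply Lemma 6 to $a=a_i$, $b=a_{i+p}$ and the theories $a_{i+p+1},\dots,a_{i+m}$. For $D$ take the length of the arc from $a_i$ to $a_{i+m}$. Summing over $i$ and $p$ gives

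$$\sum_i\sum_{1\le p<h\le m}e(a_i,a_{i+p};a_{i+h})\le12(\kappa-2)^{1/3}\,mL\sum_{p=1}^{m-1}(m-p)^{2/3}\le7.2\,(\kappa-2)^{1/3}m^{8/3}L.$$

The same estimate holds for the reversed cycle. By (5),

$$R(m)\le14.4\,(\kappa-2)^{1/3}m^{8/3}L.$$

This extends to $m\ge n$, where $R(m)=R(n-1)$. The denominator in (6) is at least $m^4$, so the $m$-th term is at most $86.4\,(\kappa-2)^{1/3}m^{-4/3}L$.

Use the first bound for $m\le M=8000(\kappa-2)$ and the second for $m>M$. Comparing sums with integrals,

$$\frac SL\le4\ln\frac{M+2}3+259.2\Big(\frac{\kappa-2}M\Big)^{1/3}\le4\ln(\kappa-2)+31.56+12.96<C.\qquad\square$$

We can now define $w$. Divide $\mathbb A$ into the classes of the equivalence relation $d(a,b)<\infty$. Within a class, let a step from $b$ to $a$ cost $C\,d(a,b)-\alpha_{ba}$. A closed walk decomposes into simple cycles, so by Lemma 7 its cost is nonnegative.

Fix a root in each class, and let $w(a)$ be the infimum of the costs of walks from the root to $a$. The infimum is finite, because any such walk can be closed by one step from $a$ to the root. For $a,b$ in the same class,

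$$w(a)-w(b)\le C\,d(a,b)+\alpha_{ab}.$$

Let $r=45+4\ln(\kappa-2)$. If the premise of (2) holds, then $d(a,b)$ is finite and

$$v_{ab}(I)+\alpha_{ab}\ge(r-C)\,d(a,b)>0.$$

By Lemma 4, $a\succ_Ib$. This proves Theorem 1. $\square$

### 4.3 Counter-Examples: Proof of Theorem 2

All our examples have finite $\mathbb X$ and take the form

$$a\succsim_Ib\quad\text{iff}\quad\Delta_I(a,b):=v_{ab}(I)+\alpha_{ab}\ge0, \tag{7}$$

with $\alpha_{ab}=-\alpha_{ba}$. Such relations are complete. They satisfy A2 and A3 because $\Delta_I(a,b)$ is affine in $I$.

Suppose that for every list $(a,b,c)$ of distinct theories, some $I$ has $v_{ab}(I)>0$ and $v_{bc}(I)>0$. Adding many copies of $I$ to any database then verifies A4(3). Also, $v$ is a likelihood matrix. Indeed, adding $I$ preserves a strict preference for $a$ over $b$ if $v_{ab}(I)\ge0$, while adding it repeatedly destroys such a preference if $v_{ab}(I)<0$.

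The difficult axiom is transitivity. It fails on a triple exactly when $\Delta_I(a,b)$, $\Delta_I(b,c)$, $\Delta_I(c,a)$ are all nonnegative or all nonpositive, without all being zero.

#### 4.3.1 Step 1: A test that applies to every criterion

**Lemma 8:** Let $\mathbb X$ be finite, and let the rankings (7) satisfy A1–A3, A4(3) and A5(2), with likelihood matrix $v$. If some criterion $(v',w)$ is accurate to within $r$ observations, then every cycle of distinct theories satisfies

$$\sum_i\alpha_{a_ia_{i+1}}<r\sum_id(a_i,a_{i+1}),$$

where $d$ is computed from $v$.

**Proof:** We first show that $v'$ is a likelihood matrix. If $v'_{ab}=0$, then by (2) one of $a,b$ is always ranked strictly above the other. If $v'_{ab}\ge0$ and $v'_{ab}\ne0$, then $a$ is ranked strictly above $b$ at some database and at all larger ones. Both possibilities contradict A4(3). By symmetry, $v'_{ab}$ takes both signs.

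If $v'_{ab}(I)<0$, start at a database where $a$ is strictly preferred. By (2), adding enough copies of $I$ reverses the preference, so $a\succsim_I^*b$ fails. If $v'_{ab}(I)\ge0$, choose $K$ at which the premise of (2) holds for $(v',w)$. It continues to hold at every $K+lI$, so (3) rules out $b\succ_I^*a$. Thus $v'$ is a likelihood matrix.

By Lemma 2, we may rescale the criterion so that $v'_{ab}=v_{ab}$ for all pairs. Given distinct $a,b$, take $I$ with $a\sim_Ib$. Then $v_{ba}(I)=\alpha_{ab}$. As $b\succ_Ia$ fails, (2) gives

$$w(b)-w(a)+\alpha_{ab}<r\,d(a,b).$$

Sum this inequality around the cycle. $\square$

#### 4.3.2 Step 2: Transitive rankings in a plane

Let each theory $a$ be a point $(t_a,U_a)$ of $\mathbb R^2$. Assume that the numbers $U_a$ are distinct and that no three points are collinear. Write

$$t_{ab}=t_a-t_b,\qquad U_{ab}=U_a-U_b,\qquad s_{ab}=t_{ab}/U_{ab}.$$

**Lemma 9:** Suppose that each theory $a$ has a $\frac25$-Lipschitz function $\varphi_a:\mathbb R\to\mathbb R$, and that

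$$\varphi_a(s_{ab})=\varphi_b(s_{ab})\quad\text{for all }a\ne b. \tag{8}$$

Let $\mathbb X=\{x_1,x_2,x_3\}$, and put

$$v(a,\cdot)=(t_a,\ U_a,\ -t_a-U_a),\qquad\alpha_{ab}=\tfrac12t_{ab}+U_{ab}\,\varphi_a(s_{ab}).$$

Then the rankings (7) satisfy A1–A3 and A4(3), and $v$ is a likelihood matrix. If all the ratios $\alpha_{ab}/U_{ab}$ are integers, the rankings also satisfy A5(2).

**Proof:** By (8), $\alpha_{ab}=-\alpha_{ba}$. Let $m=I(x_1)-I(x_3)$ and $m'=I(x_2)-I(x_3)$, so that

$$v_{ab}(I)=m\,t_{ab}+m'U_{ab}.$$

Every pair $(m,m')\in\mathbb Z^2$ arises from some database above any given $J$. Three non-collinear points can be put in any strict order by a linear functional with integer coefficients. By the remarks following (7), this gives A2, A3, A4(3) and the claim about $v$. For A5(2), take $m=0$ and $m'=-\alpha_{ab}/U_{ab}$.

It remains to prove transitivity. Let $F_a(s)=m'+(m+\frac12)s+\varphi_a(s)$. Since $|m+\frac12|\ge\frac12>\frac25$, the functions $F_a$ are all strictly increasing or all strictly decreasing. Moreover,

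$$\Delta_I(a,b)=U_{ab}\,\tau_{ab},\qquad\text{where }\tau_{ab}=F_a(s_{ab})=F_b(s_{ab}).$$

Label a triple so that $U_a>U_b>U_c$. Then $s_{ac}$ is a weighted average of $s_{ab}$ and $s_{bc}$, and lies strictly between them. Compare $\tau_{ac}$ with $\tau_{ab}$ through $F_a$, and with $\tau_{bc}$ through $F_c$. It follows that $\tau_{ac}$ lies strictly between $\tau_{ab}$ and $\tau_{bc}$. Hence there are $p,q>0$ with

$$p\,\Delta_I(a,b)+q\,\Delta_I(b,c)+\Delta_I(c,a)=0.$$

If the three terms are all nonnegative or all nonpositive, they are all zero. $\square$

#### 4.3.3 Step 3: A construction on $N$ scales

We place the theories on the graph of a sum of zigzags, each steeper and narrower than the last. The function $\varphi_a$ will record whether each zigzag rises or falls at $a$. To obtain (8), we remove the steep zigzags near the corners of the gentler ones. Two theories joined by a steep chord will then have the same record for all the gentle zigzags.

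**The zigzags.** A *cell of level $j$* is an interval $[i10^{-j},(i+1)10^{-j})\subset[0,1)$, with $i$ an integer. Call it *active* if, for every integer $k$ with $0\le k<j$, its distance from $10^{-k}\mathbb Z$ is at least $2^{j-k}10^{-j}$.

For a given $k$, this condition excludes the first $2^{j-k}$ and the last $2^{j-k}$ cells of level $j$ in each cell of level $k$. The fraction of cells of level $j$ that are inactive is therefore at most

$$\sum_{k<j}2\cdot5^{-(j-k)}<\tfrac12.$$

For $0\le j<N$, define $\varepsilon_j:[0,1]\to\{-1,0,1\}$ to be $1$ on the left half of each active cell of level $j$, $-1$ on its right half, and $0$ elsewhere. The halves are closed on the left and open on the right. In particular, $\varepsilon_j(1)=0$.

The function $\varepsilon_j$ is constant on cells of level $j+1$ and has integral zero on each cell of level $j$. Consequently,

$$\int_0^1\varepsilon_i\varepsilon_j=0\quad(i\ne j),\qquad\int_0^1\varepsilon_j^2\ge\tfrac12. \tag{9}$$

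Put

$$u_j(t)=2^j\int_0^t\varepsilon_j,\qquad u=\sum_{j<N}u_j.$$

The graph of $u_j$ is a tent of height $5^{-j}/2$ over each active cell of level $j$, and $u_j$ is zero elsewhere.

**Lemma 10:** If $k\ge0$, $z\in10^{-k}\mathbb Z\cap[0,1]$ and $t\in[0,1]$, then

$$|u(t)-u(z)|\le(3\cdot2^k-1)\,|t-z|.$$

**Proof:** Each $u_j$ is $2^j$-Lipschitz, so the terms with $j\le k$ contribute at most $(2^{k+1}-1)|t-z|$.

For $j>k$ we have $u_j(z)=0$. If $u_j(t)\ne0$, then $t$ lies in an active cell of level $j$, and so $5^{-j}\le2^k|t-z|$. The heights $5^{-j}/2$, summed over the indices $j$ that satisfy this inequality, total at most $\frac58\,2^k|t-z|$. $\square$

**The theories.** Let

$$\mathbb A_N=\{i10^{-N}:0\le i\le10^N\}.$$

For each $a\in\mathbb A_N$, choose a rational number $\tilde u(a)$ within $10^{-N}/2$ of $u(a)$. Do this so that the numbers $\tilde u(a)$ are distinct and no three points $(a,\tilde u(a))$ are collinear. The choices can be made one at a time, since each has to avoid only finitely many values.

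Write $\tilde u_{ab}=\tilde u(a)-\tilde u(b)$. It differs from $u(a)-u(b)$ by at most $|a-b|$. Lemma 10, applied on each side of an intermediate point $z$, gives

$$|\tilde u_{ab}|\le3\cdot2^k|a-b|\quad\text{if a point of }10^{-k}\mathbb Z\text{ lies weakly between }a\text{ and }b. \tag{10}$$

**The thresholds.** Let $\sigma_j=2^{-j}/6$, and let $g_j(s)$ be the length of

$$[\sigma_{j+1},\sigma_j]\cap[\,|s|,\infty).$$

Thus $g_j(0)=2^{-j}/12$, and $g_j(s)=0$ for $|s|\ge\sigma_j$. For $t\in[0,1]$, define

$$\psi_t(s)=\frac25\sum_{j<N}\varepsilon_j(t)\,g_j(s).$$

The intervals $[\sigma_{j+1},\sigma_j]$ have disjoint interiors, so $\psi_t$ is $\frac25$-Lipschitz.

**Lemma 11:** For distinct $a,b\in\mathbb A_N$ and $s=(a-b)/\tilde u_{ab}$, we have $\psi_a(s)=\psi_b(s)$.

**Proof:** If $\varepsilon_j(a)\ne\varepsilon_j(b)$, then a point of $10^{-(j+1)}\mathbb Z$ lies weakly between $a$ and $b$. By (10), $|s|\ge2^{-(j+1)}/3=\sigma_j$, so $g_j(s)=0$. The two sums therefore agree term by term. $\square$

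For a positive integer $Q$, apply Lemma 9 with

$$t_a=a,\qquad U_a=\tilde u(a)/Q,\qquad\varphi_a(s)=Q\,\psi_a(s/Q).$$

Condition (8) holds by Lemma 11. The resulting thresholds,

$$\alpha_{ab}=\frac{a-b}2+\tilde u_{ab}\,\psi_b\!\Big(\frac{a-b}{\tilde u_{ab}}\Big), \tag{11}$$

are rational and do not depend on $Q$. We can therefore choose $Q$ so that, for all pairs, $\alpha_{ab}/U_{ab}$ is an integer and $|U_{ab}|\le|a-b|/4$.

The rankings then satisfy A1–A3, A4(3) and A5(2). All the rows of their likelihood matrix lie in one plane, and

$$d(a,b)\le\tfrac54|a-b|.$$

**Proof of Theorem 2(i):** Consider the cycle that descends from $1$ to $0$ in steps of $10^{-N}$ and then returns directly to $1$. Its length under $d$ is at most $5/2$. Let $S$ be the sum of $\alpha$ around it.

The terms $(a-b)/2$ in (11) cancel. On the return step the other term vanishes, because $\psi_1=0$. Put

$$f(t)=\psi_t(0)=\frac1{30}\sum_{j<N}2^{-j}\varepsilon_j(t),$$

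so that $|f|\le1/15$. On a step from $a=b+10^{-N}$ to $b$, the Lipschitz bound gives

$$\tilde u_{ab}\,\psi_b\!\Big(\frac{a-b}{\tilde u_{ab}}\Big)\ \ge\ \tilde u_{ab}f(b)-\tfrac25(a-b)\ \ge\ \big(u(a)-u(b)\big)f(b)-\big(\tfrac1{15}+\tfrac25\big)(a-b).$$

The function $f$ is constant on $[b,a)$. Summing over the steps and using (9),

$$S\ \ge\ \int_0^1f(t)\sum_{j<N}2^j\varepsilon_j(t)\,dt-\frac7{15}\ =\ \frac1{30}\sum_{j<N}\int_0^1\varepsilon_j^2-\frac7{15}\ \ge\ \frac{N-28}{60}.$$

By Lemma 8, a criterion that is accurate to within $r$ observations has $r>(N-28)/150$. $\square$

#### 4.3.4 Step 4: The remaining examples

**Proof of Theorem 2(ii):** For each $N\ge29$, take the planar configuration just constructed, with its functions $\varphi_a$. Each of these functions vanishes outside a bounded interval. We place translates of the configurations in one plane, in increasing order of $N$. A translation changes neither the differences of rows nor the thresholds within a configuration.

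Suppose that finitely many configurations have been placed. Translate the next one in the $U$ direction so that all the $U$ coordinates are distinct. Then translate it far in the $t$ direction.

For an old point $a$ and a new point $b$, the number $|s_{ab}|$ tends to infinity with the size of this translation. Eventually $\varphi_a(s_{ab})=\varphi_b(s_{ab})=0$ for all such pairs, so (8) holds.

A triple that contains both old and new points has two points of the same kind, and the line through them is not parallel to the $t$ axis. The triple is therefore collinear for only one size of translation. A sufficiently large translation avoids all these finitely many values.

Lemma 9 applies to the union of all the configurations. If a criterion were accurate to within $r$ observations on the union, its restriction to each configuration would be too. By part (i), we would have $r>(N-28)/150$ for every $N\ge29$, which is impossible. $\square$

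**Proof of Theorem 2(iii):** Let $\mathbb A=\{a,b,c\}$ and $\mathbb X=\{x_1,x_2,x_3,x_4\}$. Write $m=I(x_1)-I(x_2)$ and $m'=I(x_3)-I(x_4)$. For an even integer $Q\ge4$, choose $v$ so that

$$v_{ab}(I)=Qm+m',\qquad v_{bc}(I)=Qm'-m,\qquad v_{ca}(I)=-(Q-1)m-(Q+1)m'.$$

Define the rankings by (7), with $\alpha_{ab}=\alpha_{bc}=-2$ and $\alpha_{ca}=2Q-1$.

Every $(m,m')\in\mathbb Z^2$ arises above any given database. The first two forms are linearly independent, so A2, A3 and A4(3) hold and $v$ is a likelihood matrix. With three theories, A4(3) is the same as A4(4). Each of the three forms has coprime coefficients and so takes every integer value, which gives A5(2).

For transitivity, note that

$$\Delta_I(a,b)+\Delta_I(b,c)+\Delta_I(c,a)=2Q-5>0,$$

so the three terms cannot all be nonpositive. Suppose that they are all nonnegative. Then $P=v_{ab}(I)$ and $P'=v_{bc}(I)$ satisfy $P,P'\ge2$ and $P+P'\le2Q-1$. It follows that

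$$(Q^2+1)m=QP-P'>0,\qquad(Q^2+1)m'=P+QP'>0.$$

Thus $m,m'\ge1$, and $P+P'=(Q-1)m+(Q+1)m'\ge2Q$. This is a contradiction, so A1 holds.

The three distances are $Q$, $Q$ and $Q+1$. By Lemma 8, accuracy to within $r$ observations requires

$$r>\frac{2Q-5}{3Q+1},$$

and the right side tends to $2/3$ as $Q\to\infty$. $\square$
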